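# On root-n inference after confounder selection without working models

Claude

*Autonomous unpublished manuscript*

**Abstract.** When covariates far outnumber observations and their distribution is unknown, existing root-$n$ inference for an exposure effect assumes that the propensity score or the outcome regression can be learned. We show that it suffices for the confounders to be few. Consider a binary exposure, a bounded outcome and $p$ categorical covariates, with propensity scores bounded away from 0 and 1. Suppose that, given an unknown set of at most $s$ covariates, the other variables split into two independent groups, one containing the exposure and the other the potential outcomes. The distribution is otherwise arbitrary. For fixed $s$ and a fixed number of categories, an exhaustive search yields an estimator of the average causal effect with root mean squared error of order $n^{-1/2}+\log(pn)\log^3(n)/n$. This is minimax up to powers of $\log n$. Wald intervals that ignore the selection are uniformly valid when the second term is $o(n^{-1/2})$ and the residual outcome variance is bounded below. For linear working models and sub-Gaussian data, we also give a one-pass estimator that satisfies an oracle inequality over adjustment sets without any such splitting.

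**Keywords:** Causal inference; Confounder selection; Double robustness; M-bias; Minimax rate; Model uncertainty.

## 1 Introduction

An observational study may record many predictors of the exposure and many predictors of the outcome, but few variables that link the two. Vansteelandt, Bekaert and Claeskens [1] argued that covariates should therefore be judged by their impact on the effect estimator. They described a reduced adjustment set as one that leaves every other covariate related to only one of exposure and outcome. They also identified two difficulties. First, selection can leave a bias as large as the standard error, which undermines confidence intervals (see also [2]). Second, it was unclear whether working models could be fitted to minimize the mean squared error of the effect estimator without choosing a submodel.

Later work has handled the first difficulty by assuming that an entire nuisance regression is simple. Instruments and pure outcome predictors then count against the analyst, although they cause no confounding. We ask whether a small number of confounders is enough by itself.

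In Section 2 we show that it is, in a nonparametric model for categorical covariates under strict positivity. Theorem 1, our main result, shows that not knowing the confounders costs only a second-order bias. It requires no model for either regression, no faithfulness and no minimum signal strength. Theorem 2 shows that the rate is nearly optimal, and that it is lost under natural weakenings of the two structural assumptions.

In Section 3 we address the second difficulty for linear working models with sub-Gaussian data. Theorem 3 gives a regularized estimator that behaves as though any small set of covariates, not too collinear with the rest, had been forced into both models. Proofs are in the Appendix.

## 2 Confounder selection

### 2.1 Few confounders versus sparse models

We observe $n$ independent copies of $(L,A,Y)$, where $L\in\{1,\dots,q\}^p$, $A\in\{0,1\}$ and $Y=Y(A)$. The potential outcomes $Y(0),Y(1)$ lie in $[0,1]$, and the target is $\tau=E\{Y(1)-Y(0)\}$. We assume *positivity*,
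$$\epsilon\le \pi(L)\equiv P(A=1\mid L)\le 1-\epsilon . \tag{1}$$
We say that there are *at most $s$ confounders* if $\{1,\dots,p\}$ has a partition into sets $C,I,O$, with $|C|\le s$, such that
$$(A,L_I)\ \perp\!\!\!\perp\ \{Y(0),Y(1),L_O\}\ \mid\ L_C . \tag{2}$$
All three sets are unknown. To allow weak violations of (2), let $\mathcal M(s,\delta)$ contain the laws of $(L,A,Y(0),Y(1))$ that satisfy (1) and are within total variation distance $\delta$ of a law satisfying (1) and (2).

If $L$ suffices to control confounding, then (2) holds with $I=\emptyset$ when the propensity score involves only $L_C$. It holds with $O=\emptyset$ when the conditional law of the potential outcomes involves only $L_C$. In general, both regressions can be arbitrary functions of far more than $n$ covariates, so neither can be estimated consistently.

This distinguishes (2) from earlier conditions. The original theory for double selection, the debiased lasso and debiased machine learning requires good estimates of both regressions [3–5]. Sharper results require only one to be sparse, approximately sparse or well approximated by a given class [6–11]. Nonparametric methods reduce the covariate set through conditional independence tests [12], with finite-sample error bounds for discrete covariates [13]. Small separating sets have also been used to learn graphs [14]. To our knowledge, none of this work gives root-$n$ inference under (1) and (2).

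### 2.2 M-bias from fitted functions

Consider $E\{Y(1)\}$. Given a weight function $g$ and an outcome function $f$, the doubly robust estimator averages $f(L)+Ag(L)\{Y-f(L)\}$. Its bias is
$$E\big[\{Ag(L)-1\}\{Y(1)-f(L)\}\big]. \tag{3}$$
Neither factor need be small. Moreover, a fitted function that combines covariates from $I$ and $O$ connects the two sides of (2), much as a collider does.

Suppose, however, that $g$ uses few covariates from $O$ and that $f$ uses few from $I$. Adding these to $C$ gives a small set $D$, conditionally on which the two factors in (3) are independent. If both factors have conditional mean near zero given *every* small set of covariates, then (3) is a product of two small terms.

These requirements conflict. Balancing every small set forces many covariates into $g$, and members of $O$ can enter as proxies for $L_C$. We resolve the conflict by charging for each covariate used and allowing a covariate to be replaced by a function of a few others. A fit containing many proxies can then be improved by replacing them all with functions of $L_C$. The procedure never has to identify $C$.

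### 2.3 A selection procedure

Put $B=1/\epsilon$. Both functions are fitted with the loss
$$Q(g)=Ag(L)^2-2Hg(L).$$
For the weights, $H=1$ and $g$ takes values in $J=[1,B]$. For the outcome, $H=AY$ and $J=[0,1]$. The first choice is the Riesz loss of [15], whose normal equations have the form of the stabilized equations in [1, Section 3.2].

A *fit* is a pair $x=(g,U)$, where $g$ is $J$-valued and depends only on $L_U$. There are two kinds of *edit*.

- A *patch* chooses a set $S$ with $|S|\le4s$ and a function $h(L_S)$ whose values are multiples of $B/n$ in $[-B,B]$. It replaces $g$ by $g+h$, truncated to $J$, and $U$ by $U\cup S$.
- A *swap* chooses a set $S$ with $|S|\le s$, an index $j\notin S$ and a function $o(L_S)\in\{1,\dots,q\}$. It substitutes $o(L_S)$ for $L_j$ in $g$, and replaces $U$ by $(U\setminus\{j\})\cup S$.

*Programs* are words built from edits by concatenation and bracketing. The empty word does nothing, and $vw$ applies $w$ and then $v$. If $wx=(g_w,U_w)$, the bracketed program takes half the step:
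$$[w]x=\big((g+g_w)/2,\ U\cup U_w\big).$$
The length $|w|$ counts edits and brackets, so $|[w]|=|w|+2$.

Let $T=\lceil\log_2n\rceil$, and set the charge per covariate to
$$\kappa=K_0\left\{\delta+\frac{s\,(s\log p+q^{4s}\log n)\log^3n}{n}\right\}. \tag{4}$$
Take $T$ disjoint batches of size $m=\lfloor n/(2T)\rfloor$ from the first half of the sample, and start from $x_0=(1,\emptyset)$. At stage $t$, put $x_t=\hat w x_{t-1}$, where $\hat w$ minimizes
$$\hat E_tQ(g_w)+\kappa|U_w|+\frac{(10t-1)\kappa}{80T}\,|w|,\qquad (g_w,U_w)=wx_{t-1}. \tag{5}$$
Here $\hat E_t$ averages over batch $t$. The loss is bounded, so the search is finite.

Let $g_1$ and $f_1$ be the final weight and outcome functions. Obtain $g_0$ and $f_0$ in the same way, with $1-A$ in place of $A$. The estimator $\hat\tau$ is the average, over the second half of the sample, of
$$f_1-f_0+Ag_1(Y-f_1)-(1-A)g_0(Y-f_0). \tag{6}$$
Its Wald interval uses the ordinary standard error of this average.

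### 2.4 Model uncertainty

**Theorem 1.** *Let $n\ge8$, $p,q\ge2$, $s\ge1$, $\delta\ge0$ and $0<\epsilon\le1/2$. There are constants $K_0$ and $K$, depending only on $\epsilon$, such that for every law in $\mathcal M(s,\delta)$,*
$$\{E(\hat\tau-\tau)^2\}^{1/2}\le K(n^{-1/2}+s\kappa).$$
*If also $E\{\mathrm{Var}(Y\mid A,L)\}\ge\sigma^2>0$, the coverage of the Wald interval differs from its nominal level by at most $K'(n^{-1/2}+n^{1/2}s\kappa)$, where $K'$ depends only on $\epsilon$ and $\sigma$.*

For fixed $s$ and $q$, the selection can thus be ignored whenever $\log p=o(\sqrt n/\log^3n)$ and $\delta=o(n^{-1/2})$. The number of confounders may also grow. With $\delta=0$, it suffices that $q^{4s}$ and $\log p$ are at most $n^c$ for some $c<1/2$.

The proof has two steps. Write $F(g,U)=EQ(g)+\kappa|U|$ for the penalized *population* risk.

**Lemma 1.** *Under (1), for $K_0$ large enough, with probability at least $1-1/n$,*
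$$F(wx_T)\ge F(x_T)-\kappa(|w|+1)/8\quad\text{for all programs }w.$$

**Lemma 2.** *Assume (1), (2) and $\kappa\ge8B^2/n$. Suppose that a weight fit and an outcome fit each satisfy*
$$F(wx)\ge F(x)-\kappa(|w|+2)/8\quad\text{for all programs }w. \tag{7}$$
*Then the bias (3) is at most $5s\kappa$ in absolute value.*

Balance against a large family of test functions is the theme of multicalibration [16], and penalized population minimizers are known to have that property [17]. Penalizing description length [18] and averaging fits to obtain fast rates [19] are also established devices. The difficulty in Lemma 1 is that the first fit may be so complex that its sampling error greatly exceeds $\kappa$. Each fresh batch halves the improvement still available, at the price of a slightly higher charge for length.

### 2.5 Limits to confounder selection

**Theorem 2.** *Let $q=2$, $p\ge2$ and $\epsilon=1/4$. For an absolute constant $c>0$, the worst-case root mean squared error of every estimator is at least:*

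*(a) $c\min\{1,\ n^{-1/2}+(\log p)/n\}$ over $\mathcal M(1,0)$;*

*(b) $c\min[1,\ \{(\log p)/n\}^{1/2}]$ if, in $\mathcal M(1,0)$, condition (1) is imposed only on $P(A=1\mid L_C)$;*

*(c) $c$, for $p\ge n+5$, if (1) holds and (2) is weakened to the requirement that both $L$ and some set of at most one covariate suffice to control confounding.*

By (a), root-$n$ estimation is impossible when $\log p\gg\sqrt n$, so the range in Theorem 1 is sharp up to logarithms. By (b), instruments that jointly separate exposed from unexposed subjects make the cost of selection first order. Part (c) is in the spirit of Robins and Ritov [20]. It shows that merely having a small sufficient set does not help, because a confounder can be indistinguishable from a source of M-bias.

## 3 Regularization

### 3.1 A benchmark for working models

We now drop (2), allow general covariates and use linear working models. Let $V,h\in\mathbb R^d$ be known functions of $(A,L)$, with $h_1=1$. Put $\Sigma=E(VV')$, $b=Eh$, $c=E(VY)$ and
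$$\psi(\theta,\eta)=E\{\eta'h+\theta'V(Y-\eta'V)\}=b'\eta+c'\theta-\theta'\Sigma\eta . \tag{8}$$
All index sets in this section contain 1. Let $\theta^S$ and $\eta^S$ be supported on $S$ and solve $(b-\Sigma\theta)_S=0$ and $(c-\Sigma\eta)_S=0$.

With $V=(A,L')'$ and $h=(1,0,\dots,0)'$, the value $\psi(\theta^S,\eta^{S'})$ is the limit of the doubly robust G-estimator with linear exposure model $S$ and outcome model $S'$. With $h=(1,L')'$ and $V=Ah$, it is the limit of the stabilized doubly robust estimator of $E\{Y(1)\}$ with a linear model for $1/\pi$.

For a target value $\tau$, define
$$\mathcal B(C)=\max_{S,S'\supseteq C}|\psi(\theta^S,\eta^{S'})-\tau|.$$
This is the largest bias that can remain once $C$ is forced into both models. Taking the maximum discounts accidental cancellation, as does the related perturbation criterion of [21]. For $\tau=b'\Sigma^{-1}c$, we have
$$\psi(\theta,\eta)-\tau=-(\theta-\Sigma^{-1}b)'\Sigma(\eta-\Sigma^{-1}c).$$
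Thus $\mathcal B(C)$ vanishes if either full coefficient vector is supported on $C$. It can also be small when both are dense, because the two errors may be nearly orthogonal.

Write $\|u\|^2=u'\Sigma u$, and let $|u|_1$ be the $\ell_1$ norm. We measure the size of $C$ through the compatibility condition [22]:
$$\Gamma(C)=\sup\{|u_C|_1^2/\|u\|^2:\ u\ne0,\ |u_{C^c}|_1\le3|u_C|_1\}.$$
In particular, $\Gamma(C)\le|C|/\lambda_{\min}(\Sigma)$.

### 3.2 Attaining the benchmark in one pass

Assume that $\Sigma$ is positive definite with diagonal entries at most 1. Assume also that, in sub-Gaussian norm,
$$\|u'V\|_{\psi_2}\le K\|u\|,\qquad \|u'h\|_{\psi_2}\le K\|u\|\quad\text{for all }u,\qquad \|Y\|_{\psi_2}\le K. \tag{9}$$
The condition on $h$ plays the role of positivity. For a constant $M$, set
$$m=\lfloor n/2\rfloor,\quad \ell=\log(2dn^3),\quad \nu=\{\ell/(Mm)\}^{1/2},\quad \lambda=(8M+14)(M\ell/m)^{1/2}.$$

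Let $z$ stand for $h$ or $VY$. In the following recursion, append to $z$ and $V$ their negatives, giving $2d$ coordinates. Start from $\Theta_0=0$ and $\xi_0=-m\lambda(1,\dots,1)'$. Call $j$ *active* at time $t$ if $\Theta_{tj}>0$ or $\xi_{tj}>0$, and put
$$\Phi_t=2d+\sum_{j\text{ active}}\{\cosh(\nu\xi_{tj})-1\}.$$
For observations $t=1,\dots,m$, with functions applied coordinatewise, update
$$\Theta_t=\Big\{\Theta_{t-1}+\frac{\sinh(\nu\xi_{t-1})}{4M\nu\Phi_{t-1}}\Big\}_+,\qquad \xi_t=\xi_{t-1}+z_t-V_tV_t'(\Theta_t-\Theta_{t-1}).$$
Output the first $d$ coordinates of $\Theta_m/m$ minus the last $d$. This variant of exponentiated gradient [23] takes $O(nd)$ operations. It gives $\hat\theta$ for $z=h$ and $\hat\eta$ for $z=VY$. Let $\tilde\tau$ average the integrand of (8), at $(\hat\theta,\hat\eta)$, over the remaining observations.

**Theorem 3.** *Under these assumptions there are constants $M$ and $K_1$, depending only on $K$, such that if $16M\ell\le m$, then*
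$$\{E(\tilde\tau-\tau)^2\}^{1/2}\le K_1n^{-1/2}+r,\qquad r=\min_C\{\mathcal B(C)+14\lambda^2\Gamma(C)\}.$$
*If also $\mathrm{Var}(Y\mid A,L)\ge\sigma^2>0$, the Wald interval has coverage error at most $K_2(n^{-1/2}+n^{1/2}r)$, where $K_2$ depends only on $K$ and $\sigma$.*

The bias enters with constant one. When $\Gamma(C)$ is of order $|C|$, the cost of not knowing $C$ is of order $|C|\log(dn)/n$. Already in sparse Gaussian models a cost of order $|C|(\log d)/n$ is unavoidable, under the conditions of [6,7]. The proof uses Leamer and Chamberlain's representation of a ridge fit as an average of subset fits [24].

## 4 Discussion

Under positivity, the splitting condition (2) can take the place of a correct working model. Valid root-$n$ inference then requires neither recovering the confounders nor estimating either regression consistently. Condition (2) remains a substantive assumption, and Theorem 2(c) shows that the existence of a small sufficient set cannot replace it.

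Theorem 1 establishes what is statistically attainable, but its exhaustive search is not practical. It also needs bounds on $s$, $\delta$ and $1/\epsilon$. We do not know whether the logarithmic factors can be removed, what the optimal dependence on $q^s$ is, or whether polynomial time suffices for fixed $s$. Theorem 3 is computationally cheap and adapts to $C$, but its benchmark consists of linear working models. Neither theorem claims first-order efficiency, and we have not optimized the constants.

## Appendix

### Optimality in the population: proof of Lemma 1

Write $\|u\|_A^2=E\{Au(L)^2\}$, $R(g)=EQ(g)$ and $g^*=E(H\mid L)/\pi(L)$. Then $g^*$ is $J$-valued and
$$R(g)=\|g-g^*\|_A^2-\|g^*\|_A^2.$$
Call a fit $x$ *$(\mu,e)$-stable* if
$$G(w)\equiv F(wx)-F(x)+\mu|w|+e\ge0\quad\text{for all }w.$$
The initial fit is $(0,B^2)$-stable. Put $\zeta=\kappa/(80T)$. We will show that if $x=x_{t-1}$ is $(\mu,e)$-stable with $\mu=10(t-1)\zeta$, then $x_t$ is $(\mu+10\zeta,e/2)$-stable, except with conditional probability at most $4n^{-3}$. The lemma follows because $10T\zeta=\kappa/8$, $B^22^{-T}\le\kappa/8$ for large $K_0$, and $4Tn^{-3}\le1/n$.

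*Step 1: stability bounds the size of a step.* Let $w$ be nonempty. We have $|U\cup U_w|\le|U|+4s|w|$ and $|U_w|\ge|U|-|w|$. By the parallelogram identity,
$$0\le G([w])\le\tfrac12\{R(g_w)-R(g)\}-\tfrac14\|g_w-g\|_A^2+4s\kappa|w|+\mu(|w|+2)+e.$$
Also $R(g_w)-R(g)\le G(w)-\mu|w|-e+\kappa|w|$. Since $\mu\le\kappa/8$, these inequalities give
$$\|g_w-g\|_A^2\le2G(w)+2e+20s\kappa|w|. \tag{10}$$

*Step 2: sampling error.* There are at most $(p+1)^{4s}(2n+1)^{q^{4s}}$ patches and $p(p+1)^sq^{q^s}$ swaps. With
$$\Lambda=10(s\log p+q^{4s}\log n),$$
there are therefore at most $\exp(\Lambda k)$ programs of length $k$.

Condition on the earlier batches. The variable
$$Z_w=Q(g_w)-Q(g)=(g_w-g)\{A(g_w+g)-2H\}$$
satisfies $|Z_w|\le2B^2$ and, by (1), $EZ_w^2\le4B^3\|g_w-g\|_A^2$. Let $N(w)=|(\hat E_t-E)Z_w|$ and $\gamma=1/(3200sT)$. Bernstein's inequality gives, with probability at least $1-2\exp(-y)$,
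$$N(w)\le\Big(\frac{8B^3\|g_w-g\|_A^2\,y}{m}\Big)^{1/2}+\frac{4B^2y}{m}\le\gamma\|g_w-g\|_A^2+\frac{4B^3y}{\gamma m}.$$
Take $y=4\Lambda|w|$. The total failure probability over nonempty programs is at most $2\sum_{k\ge1}\exp(-3\Lambda k)\le4n^{-3}$.

We have $20\gamma s\kappa=\zeta/2$. Since $m\ge n/(4T)$, a large $K_0$ in (4) also gives $16B^3\Lambda/(\gamma m)\le\zeta/2$. Hence, by (10),
$$N(w)\le2\gamma\{G(w)+e\}+\zeta|w|\quad\text{for all }w. \tag{11}$$

*Step 3: contraction.* The charge for length in (5) is $\mu+9\zeta$. Comparing $\hat w$ with the empty program gives $G(\hat w)-e+9\zeta|\hat w|\le N(\hat w)$. By (11),
$$(1-2\gamma)G(\hat w)+8\zeta|\hat w|\le(1+2\gamma)e.$$
In particular, $G(\hat w)\le2e$ and $\zeta|\hat w|\le e/7$.

Now take any program $v$. If $F(vx_t)-F(x_t)+\mu|v|>0$, the required inequality already holds. Otherwise $G(v\hat w)\le G(\hat w)\le2e$. Comparing $\hat w$ with $v\hat w$ in (5) then gives
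$$\begin{aligned}
F(vx_t)-F(x_t)+(\mu+9\zeta)|v|&\ge-N(\hat w)-N(v\hat w)\\
&\ge-12\gamma e-2e/7-\zeta|v|\\
&\ge-e/2-\zeta|v|.
\end{aligned}$$
Thus $x_t$ is $(\mu+10\zeta,e/2)$-stable. ∎

### Removal of proxies: proof of Lemma 2

Let $(g,U)$ be the weight fit. Put $W=U\cap O$ and $k=|W|$. Draw a random table $o$, independently of all other variables, with $o(l)$ distributed as $L_W$ given $L_C=l$. Entries for strata of probability zero are arbitrary.

By (2), $(A,L_I,L_C,o(L_C))$ has the same law as $(A,L_I,L_C,L_W)$. Substituting $o(L_C)$ for $L_W$ therefore leaves $R(g)$ unchanged on average over $o$, so some fixed table does not increase it. This substitution is a program of $k$ swaps, and it reduces $|U|$ by at least $k-s$. By (7),
$$k-s\le(k+2)/8,\qquad\text{so}\qquad k\le10s/7.$$

For the outcome fit $(f,U')$, put $W'=U'\cap I$. Its loss vanishes when $A=0$. Given $A=1$ and $L_C$, the vector $L_I$ is independent of $(Y,L_O)$. The same argument, with $o(l)$ drawn from the law of $L_{W'}$ given $L_C=l$ and $A=1$, gives $|W'|\le10s/7$. Hence $D=C\cup W\cup W'$ has at most $4s$ elements.

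Let $\Pi u=E\{Au(L)\mid L_D\}/E(A\mid L_D)$. This is the orthogonal projection, for $\|\cdot\|_A$, onto functions of $L_D$. Put $h=\Pi(g^*-g)$, so that $|h|\le B$, and round $h$ to an admissible patch $\bar h$. Truncation to $J$ cannot increase the distance to $g^*$. The patch therefore changes $R$ by at most
$$-\|h\|_A^2+\|h-\bar h\|_A^2\le-\|h\|_A^2+B^2/n^2.$$
By (7),
$$\|\Pi(g^*-g)\|_A^2\le4s\kappa+3\kappa/8+B^2/n^2\le5s\kappa.$$
The same bound holds for $\Pi(f^*-f)$, where $f^*=E(Y\mid A=1,L)$.

The independence in (2) persists when components of either side are added to the conditioning set, so it holds given $L_D$. Moreover, $g$ depends only on $(L_I,L_D)$ and $f$ only on $(L_O,L_D)$. Thus (3) equals
$$E\big[E(Ag-1\mid L_D)\,E\{Y(1)-f\mid L_D\}\big].$$
The first conditional mean is $E(A\mid L_D)\,\Pi(g-g^*)$. The second is $\Pi(f^*-f)$, because $A$ is independent of $Y(1)-f$ given $L_D$. The bias is therefore the inner product of these two projections, and the Cauchy–Schwarz inequality bounds it by $5s\kappa$. ∎

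### Model uncertainty: proof of Theorem 1

With probability at least $1-4/n$, all four fits satisfy Lemma 1. Let $P^\circ$ satisfy (1) and (2) and lie within total variation distance $\delta$ of the true law.

The loss ranges over an interval of length at most $2B^2$. Passing to $P^\circ$ therefore changes any difference of risks by at most $4B^2\delta$, which is at most $\kappa/8$ for large $K_0$. Thus (7) holds under $P^\circ$, and Lemma 2 applies to each exposure level. Returning to the true law changes each bias (3) by at most $2B\delta$. The conditional mean of (6) is consequently within $11s\kappa$ of $\tau$. Since (6) is always bounded by $B+1$ in absolute value, the mean squared error bound follows.

Because $g_0,g_1\ge1$, the variance of (6), given the training data, is at least $\sigma^2$. We use the following result [25]. For $N$ independent, identically distributed variables with variance $v>0$ and third absolute central moment $\rho$, the distribution function of Student's statistic, centred at the true mean, is uniformly within $c\rho v^{-3/2}N^{-1/2}$ of the standard normal. Here $c$ is an absolute constant.

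Apply this conditionally on the training data. By Chebyshev's inequality and the bounded fourth moment, the sample variance is at least $\sigma^2/2$ except with probability $O(1/n)$. Centring at $\tau$ then shifts the statistic by $O(n^{1/2}s\kappa)$. The normal density is bounded, so the coverage bound follows. ∎

### Limits to selection: proof of Theorem 2

We use Le Cam's argument. Suppose that the sample law under $P_0$ is within total variation distance $1/2$ of a mixture of sample laws whose common effect differs from that of $P_0$ by $\Delta$. Then every estimator has worst-case mean squared error at least $\Delta^2/16$. A chi-squared divergence of at most 1 suffices.

For the calculations, recode $A$, $Y$ and the covariates as $\pm1$. Effects are reported on the original scale. Potential outcomes are generated independently of $A$ given $L$. Put $u^2=\min\{1/16,(\log p)/(4n)\}$.

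(a) Under $P_0$, all variables are independent and uniform, so $\tau=0$. Under $P_j$, let $L$ be uniform, $E(A\mid L)=uL_j$ and $E\{Y(a)\mid L\}=uL_j-u^2a$. This law satisfies (1) and (2) with $C=\{j\}$, and has $\tau=-u^2$. Its observed-data likelihood ratio is
$$(1+uAL_j)(1+uYL_j-u^2AY)=1+L_j\{uA+(u-u^3)Y\}.$$
The nonconstant terms are orthogonal for different $j$. The uniform mixture over $j$ thus has chi-squared divergence at most $(1+2u^2)^n/p\le1$. The term $n^{-1/2}$ follows from the single unconfounded alternative with likelihood ratio $1+AY/\sqrt{2n}$.

(b) Let $A$ be uniform and $L_j=Ae_j$, where the $e_j$ are signs with mean $1/2$, independent of each other and of $A$. Under $P_0$, the outcome is independent and uniform, and $C=\emptyset$. Under $P_j$, let $E\{Y(a)\mid L\}=u(L_j-a/2)$. Then (2) holds with $C=\{j\}$ and $O=\emptyset$. Also $P(A=1\mid L_j)\in\{1/4,3/4\}$ and $\tau=-u/2$. The likelihood ratios $1+uYA(e_j-1/2)$ have orthogonal nonconstant terms, so the divergence is at most $(1+u^2)^n/p\le1$.

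(c) Let $A,L_2,\dots,L_p$ be independent and uniform. For nonempty $S\subseteq\{2,\dots,p\}$, put $Z=\prod_{j\in S}L_j$. Given these variables, draw $L_1$ and $Y$ independently with means $(A+Z)/4$ and $Z/2$, and set both potential outcomes equal to $Y$. Then $\tau=0$ and the propensity score lies in $[1/3,2/3]$. Both $L$ and the empty set suffice to control confounding.

Suppose first that $S$ is uniform over all subsets. The $n$ observed vectors $(L_2,\dots,L_p)$, written in binary, are linearly independent modulo 2 except with probability at most $2^{n-p+1}$. Given linearly independent vectors, the $n$ values of $Z$ are independent and uniform. Excluding $S=\emptyset$ changes the mixture by at most $2^{1-p}$.

The mixture is therefore within total variation distance $1/8$ of sampling from a law $P_0$ under which $L_2,\dots,L_p$ are pure noise and $(A,L_1,Y)$ has density $1+AL_1/4+L_1Y/8$ relative to the uniform law. This observed law also arises with $L_1$ as the only confounder and
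$$E\{Y(a)\mid L\}=\frac{L_1/8}{1+aL_1/4}.$$
In that case (1) holds and $\tau=-1/30$. ∎

### Regularization: proof of Theorem 3

*Step 1: population balance.* We show that, with probability at least $1-2n^{-3}$, the output $\theta$ and its residual $\rho=Ez-\Sigma\theta$ satisfy
$$\|\theta\|^2\le2M+2,\qquad |\rho|_\infty\le3\lambda/2,\qquad \mathrm{sign}(\theta_j)\rho_j\ge\lambda/2\ \text{ if }\theta_j\ne0. \tag{12}$$

In the doubled coordinates, continue to write $\|u\|^2=E(u'V)^2$, so that $\|u\|\le|u|_1$. By (9), $D_j(u)=z_j-V_jV'u$ has sub-exponential norm $O(1+\|u\|)$. Choose $M\ge1$ so that $(Ez'u)^2\le M\|u\|^2$ and, for all integers $k\ge2$,
$$E|D_j(u)|^k\le\tfrac12k!\,M(1+\|u\|^2)\{M(1+|u|_1)\}^{k-2}.$$
Put $a=1/(4M\nu)$ and $\chi(y)=e^{|y|}-1-|y|$. Since $M\nu\le1/4$, summing the series gives
$$E\chi\{\nu D_j(u)\}\le M\nu^2(1+\|u\|^2)\quad\text{if }|u|_1\le a. \tag{13}$$

Let $\Delta_t=\Theta_t-\Theta_{t-1}$, which is determined before observation $t$. Write
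$$\Delta_{tj}=a\,\omega_j\sinh(\nu\xi_{t-1,j})/\Phi_{t-1},\qquad 0\le\omega_j\le1.$$
Here $\omega_j=1$ if $\xi_{t-1,j}\ge0$ or $\Theta_{tj}>0$, and $\omega_j=0$ if $\xi_{t-1,j}<0$ and $\Theta_{t-1,j}=0$. Only active coordinates move, so $|\Delta_t|_1\le a$.

Define $\phi_j(y)=\cosh y$ for $y\ge0$, and $\phi_j(y)=1+\omega_j(\cosh y-1)$ for $y<0$. The cases just listed give
$$\sum_j\phi_j(\nu\xi_{t-1,j})\le\Phi_{t-1},\qquad \Phi_t\le\sum_j\phi_j(\nu\xi_{tj}),\qquad \phi_j'(\nu\xi_{t-1,j})=\Phi_{t-1}\Delta_{tj}/a.$$
Since $|\phi_j'|\le\phi_j$ and $\phi_j''\le\phi_j$ almost everywhere, Taylor's formula yields
$$\phi_j(y+v)\le\phi_j(y)+\phi_j'(y)v+\phi_j(y)\chi(v).$$
Now use (13), the bound $E\{u'D(u)\}\le(M-\|u\|^2)/2$, and $\nu/a=4M\nu^2=4\ell/m$. We obtain
$$E(\Phi_t\mid\text{past})\le\Phi_{t-1}\exp\{(\ell/m)(2M+1-\|\Delta_t\|^2)\}.$$
The corresponding supermartingale starts at $2d$. By Markov's inequality, with probability at least $1-n^{-3}$,
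$$\log\Phi_m+\frac{\ell}{m}\sum_t\|\Delta_t\|^2\le(2M+2)\ell.$$
By convexity this gives the first part of (12). It also gives $\nu|\xi_{mj}|\le(2M+3)\ell$ for every active $j$.

Let $N_j$ be the sum of the increments of $\xi_{tj}$ minus their conditional means. By (13),
$$E\exp\Big\{\nu N_j-\frac\ell m\sum_t(1+\|\Delta_t\|^2)\Big\}\le1.$$
A union bound over the $2d$ signed coordinates gives $\nu|N_j|\le(2M+4)\ell$ for all $j$, with further failure probability at most $n^{-3}$.

For each signed coordinate, $\rho_j=\lambda+(\xi_{mj}-N_j)/m$. Since $(4M+7)\ell/(\nu m)=\lambda/2$, we have $\rho_j\le3\lambda/2$ for all $j$, and $\rho_j\ge\lambda/2$ whenever $\Theta_{mj}>0$. This proves (12).

*Step 2: forcing $C$ into the model.* Suppose that $\theta$ satisfies (12), and fix $C$. Let $J_j$ be the closed interval between 0 and $\theta_j$. Let $u$ minimize
$$\tfrac12\|u\|^2-\rho'u+2\lambda\sum_{j\notin C}\mathrm{dist}(\theta_j+u_j,J_j).$$
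By (12), for either sign of $u_j$,
$$-\rho_ju_j+2\lambda\,\mathrm{dist}(\theta_j+u_j,J_j)\ge\lambda|u_j|/2.$$
Comparison with $u=0$ gives $\|u\|^2+\lambda|u_{C^c}|_1\le3\lambda|u_C|_1$. Hence
$$\|u\|^2+\lambda|u|_1\le4\lambda\Gamma(C)^{1/2}\|u\|\le\|u\|^2+4\lambda^2\Gamma(C),$$
so $|u|_1\le4\lambda\Gamma(C)$.

Put $\bar\theta=\theta+u$ and $\bar\rho=Ez-\Sigma\bar\theta$. Each distance function is convex, 1-Lipschitz and minimized at 0. The optimality conditions therefore give
$$\bar\rho_C=0,\qquad|\bar\rho|_\infty\le2\lambda,\qquad\bar\theta_j\bar\rho_j\ge0\ \text{ for all }j.$$

*Step 3: averaging over submodels.* By the sign condition, there are $t_j\in[0,1]$, equal to 1 on $C$, with $t_j\bar\rho_j=(1-t_j)\bar\theta_j$. Thus $\bar\theta$ solves the linear system
$$t_j(\Sigma\bar\theta)_j+(1-t_j)\bar\theta_j=t_jEz_j,\qquad j=1,\dots,d.$$
Its determinant, and every numerator in Cramer's rule, is affine in each $t_j$. When $t$ is the indicator of $S$, the determinant is $\det\Sigma_{SS}>0$ and the solution is the subset fit on $S$. Hence $\bar\theta$ is a convex combination of the subset fits, with weights proportional to
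$$\det\Sigma_{SS}\prod_{j\in S}t_j\prod_{j\notin S}(1-t_j).$$
These weights vanish unless $S\supseteq C$.

*Step 4: the estimator.* Apply Steps 2 and 3 to both $\hat\theta$ and $\hat\eta$. Since $\psi$ is affine in each argument, $|\psi(\bar\theta,\bar\eta)-\tau|\le\mathcal B(C)$. Moreover,
$$|\psi(\hat\theta,\hat\eta)-\psi(\bar\theta,\bar\eta)|\le|\hat\theta-\bar\theta|_1|c-\Sigma\hat\eta|_\infty+|\hat\eta-\bar\eta|_1|b-\Sigma\bar\theta|_\infty\le14\lambda^2\Gamma(C).$$
With probability at least $1-4n^{-3}$, the conditional bias is thus at most $r$. On that event, (9) and (12) bound the fourth moment of the summands.

On the complementary event, $\|\hat\theta\|,\|\hat\eta\|\le a\le\sqrt n$, so the summands have second moment $O(n^2)$. Also $|\tau|\le r+M$, because $|b'\Sigma^{-1}c|\le M$ and the full set contains every $C$. The conditional root mean squared error is therefore at most $r+O(n^{-1/2})$ on the first event and $r+O(n)$ on the second. Minkowski's inequality gives the stated bound.

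For coverage we may assume $\lambda\le1/3$, since otherwise $\Gamma(C)\ge1$ makes the claim trivial. As $b_1=1$, (12) gives $\|\hat\theta\|\ge(\Sigma\hat\theta)_1\ge1/2$. The summands then have variance at least $\sigma^2/4$, and the coverage argument for Theorem 1 applies with $r$ in place of $11s\kappa$. ∎
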